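# Minimax Rates for Retrieval-Augmented Models, Free of the Evidence Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retrieval-augmented model selects an evidence from a data-store and passes it, with the input, to a predictor. Basu, Rawat and Zaheer bounded the excess risk of training both components jointly. Their bound has a slow generalization term, and its exponents vanish as the dimension of the evidence grows. Under their assumptions and for their training objective, we prove a fast-rate bound. For ReLU networks we obtain exponents that stay bounded away from zero as the evidence dimension grows. With a large enough data-store of polynomial size, the rate is $n^{-\kappa/(\kappa+d_x)}$ up to logarithms, where $d_x$ is the input dimension and $\kappa$ is the smoothness of the loss gap between evidences. We prove that this rate is minimax optimal. We also study a version of the assumptions that does not refer to the predictor class, and determine its minimax exponent for all binary problems and a wide range of multiclass problems.

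## 1 Introduction

Retrieval-augmented models (RAMs) keep part of their knowledge outside their parameters. A *retriever* scores the items of a data-store against the input, and a *predictor* answers using the selected item. Relevance labels are rarely available, so the two components are often trained together from the final labels alone.

Basu, Rawat and Zaheer (2024), henceforth BRZ, gave a statistical analysis of this procedure. Their main theorem splits the excess log-loss into generalization, retriever and predictor errors. For multi-layer perceptrons (MLPs), $n$ examples and a fixed number $K$ of labels, they state the rate

$$
n^{-\frac{2\kappa}{3d_{\rm tot}+4\kappa}}+n^{-\frac{s}{d_{\rm tot}+2s}}+M^{-\gamma}\,n^{\frac{s}{d_{\rm tot}+2s}} \tag{1}
$$

up to logarithms. Here $d_{\rm tot}=d_x+d_z$ is the sum of the input and evidence dimensions, and $M$ is the size of the data-store. The parameters $\kappa$ and $s$ measure smoothness, and $\gamma$ measures the quality of the store. To our knowledge, (1) is the best rate stated for this model, and no lower bound is known.

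Two questions remain. What is the optimal exponent? And must a learner pay for $d_z$, which can be much larger than $d_x$? Localizing the generalization analysis improves (1), but leaves $d_{\rm tot}$ in the exponents. To remove it, we use the fact that the conditional risks of all evidences at an input are linear in a single vector of $K$ label probabilities.

Our contributions are as follows.

- For arbitrary retriever and predictor classes, we prove an excess risk bound with a localized generalization term and squared predictor and data-store errors (Sec. 3.4).
- For MLPs under the assumptions of BRZ, we improve (1) to
$$
n^{-\frac{\kappa}{\kappa+d_x}}+n^{-\frac{2s}{2s+d_{\rm eff}}}+M^{-2\gamma},\qquad d_{\rm eff}=d_x+\min\{d_z,\,s(K-1)\}. \tag{2}
$$
For a large enough store only the first term remains (Sec. 3.5). No estimator can improve that term (Sec. 3.6).
- When smoothness of the gap is imposed on the task instead of the best predictor in the class, we prove the rate $n^{-\beta/(\beta+d_x)}+M^{-2\gamma}$. Here $\beta=\min\{\kappa,2s\}$ for $K=2$ and $\beta=\min\{\kappa,s+1\}$ for $K\ge3$. We give matching lower bounds in most regimes, and show that the difference between two labels and many labels is real (Secs. 3.5 and 3.6).

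## 2 Problem setup

Inputs lie in a compact set $\mathcal X\subseteq[-1,1]^{d}$, where $d=d_x$, and labels lie in $[K]$. The data-store is a set $\mathcal I\subset[-1,1]^{d_z}$ of size $M$. We observe $n$ i.i.d. copies of $(X,Y)$, and the law of $X$ is arbitrary. Let $\eta(x)$ be the vector of conditional label probabilities. It is defined on the whole cube, as the gap assumption of BRZ requires. We write $\mathrm{sm}$ for softmax, $\mathrm{lse}$ for log-sum-exp and $H$ for entropy.

**Retriever and predictor.** A retriever $r_\theta(x,z)$, $\theta\in\Theta$, draws $z\in\mathcal I$ with probability $p_\theta(z|x)\propto e^{r_\theta(x,z)}$. A predictor $h_\xi(x,z)\in\mathbb R^K$, $\xi\in\Xi$, then incurs the truncated log-loss
$$\ell(u,y)=\min\{B,\ \mathrm{lse}(u)-u_y\}.$$
Put $\tau=Ke^{-B}$ and
$$
F_{\xi,\theta}(x,y)=\sum_{z\in\mathcal I}p_\theta(z|x)\,\ell(h_\xi(x,z),y),\qquad g_h(x,z)=\sum_y\eta_y(x)\,\ell(h(x,z),y).
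$$
We abbreviate $g_{h_\xi}$ to $g_\xi$. Our $B,s,\gamma$ are the $\ell_{\max},\kappa_{\mathcal I},\gamma_{\mathcal I}$ of BRZ.

**Empirical risk minimization and excess risk.** The trained pair $(\hat\xi,\hat\theta)$ minimizes $\frac1n\sum_iF_{\xi,\theta}(x_i,y_i)$ over $\Xi\times\Theta$, up to an error of $1/n$. We make the usual measurability assumptions. The excess risk is
$$
\Delta(\xi,\theta)=\mathbb E F_{\xi,\theta}(X,Y)-R^*,\qquad R^*=\inf_{h\text{ measurable}}\mathbb E\min_{z\in\mathcal I}g_h(X,z).
$$
This is the benchmark used in the proofs of BRZ: the evidence may depend on $X$ but not on $Y$.

**Notation.** For a continuous function on a cube, $\|f\|_{(k)}$ is the largest $L_\infty$ norm of a weak derivative of order at most $k$. It is equivalent to the Sobolev norm of BRZ. As in their definition, the smoothness indices are positive integers. $\mathrm{MLP}(W,L)$ denotes the ReLU networks of width $W$ and depth $L$, with unrestricted weights.

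## 3 Joint training and excess risk

### 3.1 Excess risk decomposition

Let $\xi^*$ be a minimizer of $\mathbb E\min_zg_\xi(X,z)$ over $\Xi$. The retriever and predictor errors are
$$
\mathcal E_{\rm ret}=\inf_{\theta\in\Theta}\mathbb E\Big[\sum_zp_\theta(z|X)g_{\xi^*}(X,z)-\min_zg_{\xi^*}(X,z)\Big],\qquad
\mathcal E_{\rm pred}=\mathbb E\min_zg_{\xi^*}(X,z)-R^*.
$$
Appendix B.3 shows that, for an absolute constant $C$ and the complexity $\mathfrak G_n$ defined next,
$$
\mathbb E\,\Delta(\hat\xi,\hat\theta)\le C\mathfrak G_n+2\inf_{\xi,\theta}\Delta(\xi,\theta)+2\tau\le C\mathfrak G_n+2\mathcal E_{\rm ret}+2\mathcal E_{\rm pred}+2\tau. \tag{3}
$$

### 3.2 Generalization error

Let $\mathcal N(\nu)$ be the $\nu$-covering number of $\{F_{\xi,\theta}\}$ in the empirical $L_2$ norm, and let $\mathcal H(\nu)=\log(1+\mathcal N(\nu))$. Define
$$
\mathfrak G_n=\mathbb E\inf_{0<\nu_0\le\nu_1}\Big\{\nu_0+\frac1{\sqrt n}\int_{\nu_0}^{\nu_1}\sqrt{\mathcal H(\nu)}\,d\nu+\frac{(B+2)\mathcal H(\nu_1)}n\Big\}.
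$$
The choice $\nu_1=B$ gives the usual entropy integral. Smaller values give faster rates.

Let $V\ge1$ bound the pseudo-dimensions of the two classes of score differences,
$$(x,z,z')\mapsto r_\theta(x,z)-r_\theta(x,z'),\qquad (x,z,y,y')\mapsto h^y_\xi(x,z)-h^{y'}_\xi(x,z).$$
Then, with no bound on the scores themselves,
$$
\mathfrak G_n\le C\,\frac{(B+2)\,V\log\big(nMK(B+2)\big)}{n}. \tag{4}
$$

### 3.3 Approximation error

We state the two assumptions of BRZ with an explicit norm bound $A>0$. The *slicewise* form of either assumption is weaker: it requires smoothness only in $x$, separately for each $z\in\mathcal I$.

#### 3.3.1 Retriever error

**Assumption 3.1 (smooth gap for a predictor $h$).** For some function $b(x)$, the function $\mathrm{gap}_h(x,z)=g_h(x,z)-b(x)$ satisfies $\|\mathrm{gap}_h\|_{(\kappa)}\le A$ on $[-1,1]^{d_{\rm tot}}$.

BRZ assume this for $h=h_{\xi^*}$. If there are several minimizers $\xi^*$, one suffices. We show that
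$$
\mathcal E_{\rm ret}\le\inf_{\theta\in\Theta,\ \lambda>0}\frac{2\|r_\theta+\lambda\,\mathrm{gap}_{\xi^*}\|_\infty+\log M}{\lambda}. \tag{5}
$$
For a class closed under scaling, the term $\log M/\lambda$ can be sent to zero at no cost.

The corresponding bound of BRZ has $\log M/\lambda^2$, which cannot hold for general $\Theta$. Take the single retriever $-\lambda\,\mathrm{gap}_{\xi^*}$ and two evidences whose risks differ by $1/\lambda$. Then $\mathcal E_{\rm ret}=1/((1+e)\lambda)$. We nevertheless compare with (1) as stated.

#### 3.3.2 Predictor error

**Assumption 3.2 (retrieval quality).** There is a score function $h_*$ with $\|h_*^y\|_{(s)}\le A$ on $[-1,1]^{d_{\rm tot}}$ for every $y$, such that each $x\in\mathcal X$ has an evidence $z^*(x)\in\mathcal I$ with
$$\|\mathrm{sm}(h_*(x,z^*(x)))-\eta(x)\|_\infty\le c_{\mathcal I}M^{-\gamma}.$$

Write $\varepsilon=Ke^Ac_{\mathcal I}M^{-\gamma}$. Then
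$$
\mathcal E_{\rm pred}\le\inf_{\xi\in\Xi}\mathbb E\|(h_\xi-h_*)(X,z^*(X))\|_\infty^2+2\varepsilon^2+\tau. \tag{6}
$$

### 3.4 Final excess risk bound

Substituting (5) and (6) into (3) gives the bound for general classes.

**Theorem 3.3 (fast rate for joint training).** Under Assumption 3.1 for $h_{\xi^*}$ and Assumption 3.2,
$$
\begin{aligned}
\mathbb E\,\Delta(\hat\xi,\hat\theta)\le{}& C\mathfrak G_n+2\inf_{\theta,\ \lambda>0}\frac{2\|r_\theta+\lambda\,\mathrm{gap}_{\xi^*}\|_\infty+\log M}{\lambda}\\
&+2\inf_\xi\mathbb E\|(h_\xi-h_*)(X,z^*(X))\|_\infty^2+4\varepsilon^2+4Ke^{-B},
\end{aligned}
$$
where $C$ is an absolute constant.

Compared with Theorem 3.3 of BRZ, the generalization term is localized and the predictor error is squared. The data-store error is also squared, and it loses its factor $e^B$.

### 3.5 Rates for MLPs

From now on $B=\log(Kn)$, so $\tau=1/n$, and $n$ is sufficiently large.

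First take the architectures of BRZ: widths $25d_{\rm tot}+31$ for the retriever and $K(25d_{\rm tot}+31)$ for the predictor, and depths at most $n$. Theorem 3.3, (4) and Siegel's approximation theorem give
$$
\mathbb E\Delta\le C'\Big[\frac{(L_{\rm ret}^2+K^2L_{\rm pred}^2)\log^3(nMK)}n+L_{\rm ret}^{-2\kappa/d_{\rm tot}}+L_{\rm pred}^{-4s/d_{\rm tot}}\Big]+4\varepsilon^2, \tag{7}
$$
with $C'=C'(d_{\rm tot},\kappa,s,A)$. After tuning the depths, this improves every term of (1). The next two theorems remove the growth in $d_z$.

**Conventions.** Constants $c,C$ now depend only on $(d_x,K,\kappa,s,A)$, and $C_0$ is a sufficiently large integer of this kind. Put $\Lambda=d_z+\log(nM)$. The notation $\tilde O$ hides a factor $\Lambda^C$, so the hidden dependence on $d_z$ is polynomial. When tuning depths we take $\Lambda$ polylogarithmic in $n$.

Let $M_{\rm eff}$ be the number of distinct evidences left after rounding all coordinates down to $\lceil\log_2(nM)\rceil$ binary places. It equals $M$ if the store is $1/(nM)$-separated in the sup norm.

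**Theorem 3.4 (MLPs under the assumptions of BRZ).** Let $\Xi=\mathrm{MLP}(C_0d_{\rm tot},L_{\rm pred})$ and $\Theta=\mathrm{MLP}(C_0^2d_{\rm tot},L_{\rm ret})$, where $\Lambda^{C_0}\le L_{\rm pred}\le L_{\rm ret}/2\le n$. Under Assumption 3.1 for $h_{\xi^*}$ (slicewise suffices) and Assumption 3.2,
$$
\mathbb E\,\Delta(\hat\xi,\hat\theta)=\tilde O\Big(\frac{L_{\rm ret}^2}n+L_{\rm ret}^{-2\kappa/d_x}+\min\Big\{M_{\rm eff}^{-\frac2{K-1}},\ L_{\rm pred}^{-4s/d_{\rm eff}}+\varepsilon^2\Big\}\Big).
$$
In particular:

1. For any store, $L_{\rm pred}\asymp n^{d_{\rm eff}/(4s+2d_{\rm eff})}$ and $L_{\rm ret}\asymp L_{\rm pred}+n^{d_x/(2\kappa+2d_x)}$ give the rate (2).
2. If $M_{\rm eff}\ge n^{(K-1)\kappa/(2\kappa+2d_x)}$, then $L_{\rm ret}\asymp n^{d_x/(2\kappa+2d_x)}$ and any admissible $L_{\rm pred}$ give
$$\mathbb E\,\Delta(\hat\xi,\hat\theta)=\tilde O\big(n^{-\kappa/(\kappa+d_x)}\big).$$
This case does not need Assumption 3.2.

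For example, take $K=2$, $d_x=4$, $d_z=100$ and $\kappa=s=2$, with negligible data-store terms. The exponent improves from $1/80$ in (1) to $1/3$, which is optimal.

The retriever in the proof stores $\eta$ on a grid in the input space. It runs a copy of the predictor at nearby grid points and interpolates the resulting risks. It never stores a function of $z$.

Assumption 3.1 for $h_{\xi^*}$ is strong, and its meaning changes with $\Xi$. Imposing it on $h_*$ gives a condition on the task alone. Define
$$
\beta=\min\{\kappa,2s\}\ \text{ if }K=2,\qquad \beta=\min\{\kappa,s+1\}\ \text{ if }K\ge3.
$$

**Theorem 3.5 (MLPs under a smooth gap for $h_*$).** Suppose Assumption 3.2 and Assumption 3.1 for $h_*$ hold slicewise. Let $\Xi=\mathrm{MLP}(C_0d_{\rm tot},L)$ with $L\le n$. Let $\Theta$ be any MLP class of width at most $C_0^2d_{\rm tot}$ and depth at most $2L$. Then
$$
\mathbb E\,\Delta(\hat\xi,\hat\theta)\le\tilde O\big(L^2/n+L^{-2\beta/d_x}\big)+C\varepsilon^2.
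$$
For $L\asymp n^{d_x/(2\beta+2d_x)}$ this is $\tilde O(n^{-\beta/(\beta+d_x)})+C\varepsilon^2$. The same bounds hold when $\Xi$ consists of the networks in $\mathrm{MLP}(C_0,L)$ that read only $x$.

### 3.6 Lower bounds

Fix the store and the parameters in the assumptions. The minimax risk is the infimum, over all procedures that return a predictor and a retriever, of the worst expected excess risk. The worst case is over all sets $\mathcal X$ and all distributions satisfying the stated assumptions.

**Theorem 3.6.** Suppose $\mathcal I$ contains two points at sup-distance at least $1$.

1. Let $\Xi=\mathrm{MLP}(W,L)$ with $W,L\ge C_0$. Under Assumption 3.1 for $h_{\xi^*}$ and Assumption 3.2, the minimax risk is at least
$$c\big(n^{-\kappa/(\kappa+d_x)}+\min\{1,L^2/n\}\big).$$
2. Under Assumption 3.1 for $h_*$ and Assumption 3.2, it is at least
$$c\big(n^{-\kappa/(\kappa+d_x)}+n^{-2s/(2s+d_x)}+\min\{1,\varepsilon^2\}\big).$$
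3. Under the slicewise assumptions of Theorem 3.5, if $K\ge d_x+2$ and $M\ge n$, it is also at least $c\,n^{-(s+1)/(s+1+d_x)}$.

Thus case 2 of Theorem 3.4 is minimax optimal up to logarithms. In case 1, both terms involving $n$ are unavoidable for the class of distributions defined by the chosen $\Xi$. This does not exclude a better rate at another depth, since the class changes with the depth.

Theorem 3.5 is minimax optimal up to logarithms, including its data-store term, in each of these cases:

- $K=2$;
- $\kappa\le s+1$ or $s=1$;
- $K\ge d_x+2$ and $M\ge n$.

In the first two cases it is optimal under joint smoothness as well. In all three, a model without retrieval attains the optimal exponent.

## 4 Discussion and related work

**Theory of retrieval augmentation.** The model, objective, assumptions and retriever–predictor decomposition are due to BRZ. Basu et al. (2023) studied local learning with a fixed retrieval metric. Guo et al. (2025) and Lad and Hao (2026) give risk bounds for retrieval in linear regression. Fernando et al. (2026) give Rademacher bounds for tuning a retriever or a generator. These works treat different models and do not yield our nonparametric rates.

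**Fast rates.** Inequality (3) combines known methods: the exponential-moment property of log-loss (see van Erven et al., 2015) and offset Rademacher complexity (Liang et al., 2015). Bos and Schmidt-Hieber (2022) and Zhang et al. (2024) obtain fast log-loss rates for networks without retrieval. Ghosh et al. (2026) obtain fast squared-loss rates for parametric mixtures of experts, with a cost linear in the number of experts. The main new content here is the approximation theory behind Theorems 3.4 and 3.5 and the lower-bound constructions.

**Borrowed tools.** We use bit extraction (Bartlett et al., 1998; Siegel, 2023) and barycentric spanners (Awerbuch and Kleinberg, 2008). Lemma B.3 rests on the identity of Heskes (1997) for logarithmic opinion pools. Lemma B.4 uses the parametrization of monotone maps of Minty (1962), in the way Dudley (1974) approximates convex bodies. The lower bounds use Assouad's method (Tsybakov, 2009), and the term $n^{-2s/(2s+d_x)}$ is the classical regression rate.

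## 5 Conclusion

Joint training attains much faster rates than were previously known, and a large evidence dimension costs only a polynomial factor. For large stores the minimax exponent under the assumptions of BRZ is $\kappa/(\kappa+d_x)$. We have not determined the best predictor depth for small stores, or the exact exponent in Theorem 3.5 outside the three listed cases. Theorems 3.4–3.6 treat $K$ as fixed. Like BRZ, we do not address the computational cost of empirical risk minimization.

## Appendix A. Preliminaries

We use the following published results.

**(P1)** (Siegel, 2023, Theorem 1.) A function $f$ on $[-1,1]^m$ can be approximated uniformly by $\mathrm{MLP}(25m+31,L)$ within $C(k,m)\|f\|_{(k)}L^{-2k/m}$.

**(P2)** (Siegel, 2023, Theorem 14.) If $v\in\mathbb Z^P$ and $\|v\|_1\le N\le P$, then a network of width $17$ and depth $O(\sqrt{N(1+\log(P/N))})$ maps $i$ to $v_i$ for all $i\in[P]$.

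**(P3)** (Bartlett et al., 2019.) A ReLU architecture with $P$ parameters and $L$ layers has pseudo-dimension $O(PL\log P)$.

**(P4)** (Liang et al., 2015, Lemma 6.) Let $\mathcal V\subset\mathbb R^n$ have $\nu$-covers of size $N(\nu)$ that contain $0$, in the normalized Euclidean norm. For independent uniform signs $\sigma_i$, $a>0$ and $\nu_0\le\nu_1$,
$$
\mathbb E\sup_{v\in\mathcal V}\frac1n\sum_i(\sigma_iv_i-av_i^2)\le4\nu_0+\frac{12}{\sqrt n}\int_{\nu_0}^{\nu_1}\sqrt{\log N(\nu)}\,d\nu+\frac{2\log N(\nu_1)}{an}.
$$

**(P5)** (Bellare and Rompel, 1994.) Let $t\ge4$ be even, and let $S$ be a sum of $t$-wise independent $[0,1]$-valued variables with $\mathbb ES=\mu$. Then $\mathbb P(|S-\mu|\ge a)\le8((t\mu+t^2)/a^2)^{t/2}$ for $a>0$.

**(P6)** (Grötschel et al., 1988, Sec. 4.3.) A Lipschitz convex function that can be evaluated to $k$ bits in time polynomial in $k$ and its description length can be minimized over $[-1,1]^m$ to accuracy $2^{-k}$ in polynomial time.

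### A.1 The log-loss

**Lemma A.1.** For a probability vector $\eta$, let
$$\Phi(u)=\mathrm{KL}(\eta\|\mathrm{sm}(u))=\mathrm{lse}(u)-\langle\eta,u\rangle-H(\eta).$$

(a) For all $u,e\in\mathbb R^K$,
$$|\Phi(u+e)-\Phi(u)|\le\|\mathrm{sm}(u)-\eta\|_1\|e\|_\infty+\tfrac12\|e\|_\infty^2,\qquad\Phi(u+e)\le2\Phi(u)+\|e\|_\infty^2.$$

(b) There is a probability vector $q$, depending on $u$ but not on $\eta$, with
$$\mathrm{KL}(\eta\|q)-\tau\le\sum_y\eta_y\ell(u,y)-H(\eta)\le\Phi(u).$$

(c) Let $u\in\mathbb R^m$ have maximum $0$, and let $T\ge B$. Clipping its entries below at $-T$ changes $\mathrm{sm}(u)$ by at most $2me^{-T}$ in $\ell_1$, and $\ell(u,y)$ by at most $me^{-T}$. Both maps are $2$-Lipschitz for $\|\cdot\|_\infty$.

*Proof.* (a) The gradient of $\Phi$ is $\mathrm{sm}(u)-\eta$. Its second derivative along $e$ is a variance of the entries of $e$, so it is at most $\|e\|_\infty^2$. This gives the first claim. Pinsker's inequality bounds the linear term by $\sqrt{2\Phi(u)}\|e\|_\infty\le\Phi(u)+\|e\|_\infty^2/2$, which gives the second.

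(b) Put $q_y=e^{-\ell(u,y)}/Z$, where $Z=\sum_ye^{-\ell(u,y)}\le1+\tau$. The middle expression equals $\mathrm{KL}(\eta\|q)-\log Z$. The upper bound holds because truncation lowers the loss.

(c) The sum $\sum_ie^{u_i}$ is at least $1$, and clipping adds at most $me^{-T}$ to it. A clipped label has loss $B$ both before and after. The Lipschitz bounds follow by differentiation. ∎

Let $\ell_0(x,y)=\min\{B,-\log\eta_y(x)\}$. Part (b), together with the logits $\log(\eta+t)$ as $t\downarrow0$, gives
$$
\mathbb EH(\eta(X))-\tau\le R^*\le\mathbb E\ell_0(X,Y)\le\mathbb EH(\eta(X)). \tag{8}
$$
We write $\Phi_x$ for $\Phi$ with $\eta=\eta(x)$.

### A.2 From algorithms to networks

Call a map *realizable* with width $W$ and depth $L$ if some sequence in $\mathrm{MLP}(W,L)$ eventually equals it at each fixed input. Realizable maps can be composed and run in parallel like networks. The store is finite and the loss is bounded. Hence, by dominated convergence, we may use realizable maps when bounding an infimum of the risk over an MLP class.

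A *lookup algorithm with $N$ keys* reads $\Lambda^{O(1)}$ leading binary digits of each of $k$ real inputs from a known bounded interval, and outputs $k'$ fixed-point numbers. It runs in time $\Lambda^{O(1)}$ and may use $\Lambda^{O(1)}$ hard-wired bits. It may also query a fixed table with at most $N\ge1$ nonzero records, whose keys and records have $\Lambda^{O(1)}$ bits.

**Lemma A.2.** Such an algorithm is realizable with width $O(k+k')$ and depth $\Lambda^{O(1)}\sqrt N$.

*Proof.* Unroll the algorithm into a circuit with $S=\Lambda^{O(1)}$ wires (Arora and Barak, 2009, Chapter 6). Each gate is a NAND gate or returns one bit of a table record. So each gate outputs $1$ on at most $N+3$ inputs.

For each $u\in[0,1)$ and all small enough $t>0$,
$$\chi(u):=\mathbf 1\{u\ge\tfrac12\}=\big((u-\tfrac12)/t+1\big)_+-\big((u-\tfrac12)/t\big)_+.$$
By iterating $u\mapsto2u-\chi(u)$, any affine function of the first $S$ digits of $u$ is realizable with constant width and depth $O(S)$.

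Rescale the inputs to $[0,1)$ and extract their digits. Keep all wire values $w_i$ computed so far in one number $\sum_i2^{-i}w_i$. To evaluate a gate, extract the integer that encodes its input bits, apply (P2) to its truth table, and add the resulting bit to the register with the appropriate weight. This takes constant width and depth $O(S+\sqrt{NS})$. Finally, each output is an affine function of the wires. ∎

**Cells.** For dyadic $\rho\le1$, partition $[-1,1]^d$ into $(2/\rho)^d$ half-open cells of side $\rho$, closed along the boundary of the cube. We always have $\log(1/\rho)=O(\log n)$. Let $\tilde x$ be $x$ rounded down to $C\log n$ binary places, enough that $\tilde x$ determines the cell of $x$ and $|x-\tilde x|\le\rho^{\kappa+s}$.

## Appendix B. Derivations of the upper bounds

### B.1 Learning the retriever

**Proof of (5).** Fix $x$. Suppose $|r(x,z)+\lambda g_{\xi^*}(x,z)-a|\le e$ for all $z\in\mathcal I$, where $a$ does not depend on $z$. For $p=\mathrm{sm}(r(x,\cdot))$,
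$$\sum_zp_zr(x,z)=\mathrm{lse}(r(x,\cdot))-H(p)\ge\max_zr(x,z)-\log M.$$
Therefore
$$
\sum_zp_zg_{\xi^*}(x,z)-\min_zg_{\xi^*}(x,z)\le(2e+\log M)/\lambda. \tag{9}
$$
Taking $a=\lambda b(x)$ proves (5). ∎

**Proposition B.1.** In the setting of Theorem 3.4, $\mathcal E_{\rm ret}=\tilde O(L_{\rm ret}^{-2\kappa/d})$.

*Proof.* Fix $\kappa$ distinct dyadic points of $(0,1)$. They define a product grid $x_1,\dots,x_J$ in each cell, with $J=\kappa^d$. The associated Lagrange polynomials $l_j$ satisfy $\sum_j|l_j|\le C$ on the cell and reproduce all polynomials of degree below $\kappa$. For $x$ in the cell, define
$$
\hat g(x,z)=\sum_{j=1}^Jl_j(x)\sum_y\eta_y(x_j)\,\ell(h_{\xi^*}(x_j,z),y).
$$
The inner sum is $\mathrm{gap}_{\xi^*}(x_j,z)+b(x_j)$. Comparing the gap with its Taylor polynomial gives
$$
\Big|\hat g(x,z)-\mathrm{gap}_{\xi^*}(x,z)-\sum_jl_j(x)b(x_j)\Big|\le C\rho^\kappa\qquad\text{for all }z\in\mathcal I.
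$$
The sum involving $b$ does not depend on $z$.

We realize $\hat g$ within $\rho^\kappa$ in four steps.

1. Compute the nodes $x_j$ exactly from $\tilde x$.
2. Run $J$ copies of $h_{\xi^*}$ in parallel on the pairs $(x_j,z)$, carrying $x$ along.
3. Subtract from each output vector its maximum, and clip below at $-T$, with $T=C\log n$. These are ReLU operations. By Lemma A.1(c), they change $\hat g$ by at most $\rho^\kappa/2$.
4. Evaluate the formula within $\rho^\kappa/2$ by a lookup algorithm. Its table holds, for each cell, the vectors $\eta(x_j)$ rounded to $O(\log n)$ bits.

By Lemma A.2, the width is at most $JC_0d_{\rm tot}+Cd_{\rm tot}\le C_0^2d_{\rm tot}$, and the depth is at most $L_{\rm pred}+\Lambda^C\rho^{-d/2}$. Take the smallest dyadic $\rho$ with $\Lambda^C\rho^{-d/2}\le L_{\rm ret}/2$. Multiply the output by $-\lambda$, apply (9), and let $\lambda\to\infty$. This gives $\mathcal E_{\rm ret}\le C\rho^\kappa$. ∎

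### B.2 Learning the predictor

**Proof of (6).** Every coordinate of $\mathrm{sm}(h_*)$ is at least $e^{-2A}/K$. Bounding KL by the $\chi^2$ divergence gives
$$
\Phi_x(h_*(x,z^*(x)))\le\varepsilon^2\qquad\text{for }x\in\mathcal X. \tag{10}
$$
By the definition of $\xi^*$, Lemma A.1(b) and (8),
$$
\mathcal E_{\rm pred}\le\inf_{\xi\in\Xi}\mathbb E\min_z\Phi_X(h_\xi(X,z))+\tau. \tag{11}
$$
Take $z=z^*(X)$ and apply Lemma A.1(a). ∎

**Proposition B.2.** In the setting of Theorem 3.4:

(a) $\mathcal E_{\rm pred}\le\tilde O(M_{\rm eff}^{-2/(K-1)})+1/n$, even without Assumption 3.2;

(b) $\mathcal E_{\rm pred}\le\tilde O(L_{\rm pred}^{-4s/d_{\rm eff}}+1/n)+2\varepsilon^2$.

*Proof.* (a) We hash the store onto a net of the probability simplex.

Let $m$ be a power of two, and let $\mathcal J$ be the set of $j\in[m]^K$ with $\max_yj_y=m$. Given $\eta$, put
$$w=\eta/\|\eta\|_\infty,\qquad j_y=\max\{1,\lceil m\sqrt{w_y}\rceil\},\qquad v_y=(j_y/m)^2.$$
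Then $j\in\mathcal J$ and $0\le\sqrt{v_y}-\sqrt{w_y}\le1/m$. Since $\|w\|_1\ge1$,
$$
\mathrm{KL}\Big(\eta\,\Big\|\,\frac v{\|v\|_1}\Big)\le\sum_y\Big(w_y\log\frac{w_y}{v_y}-w_y+v_y\Big)\le\sum_y\frac{(w_y-v_y)^2}{v_y}\le\frac{4K}{m^2}.
$$
So the logits $(2\log j_y)_y$, computed within $1/m$, have $\Phi\le C/m^2$.

Strings of $k=\lceil\log_2K\rceil+(K-1)\log_2m$ bits encode all of $\mathcal J$: record the position of one entry equal to $m$, and then the other entries. Let $t\in\{k+4,k+5\}$ be even. Choose the largest $m$ with $\mu:=2^{-k}M_{\rm eff}\ge8t$. If there is none, then $M_{\rm eff}\le C$ and the claim is trivial. Otherwise $m^{K-1}\ge M_{\rm eff}/(C\Lambda)$.

View the rounded evidences as distinct elements of a binary field whose elements have $O(\Lambda^2)$ bits. Apply a uniformly random polynomial of degree below $t$, and keep $k$ bits of the value. The results are uniform and $t$-wise independent. By (P5), a given string is missed with probability at most
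$$8(1/8+1/64)^{t/2}\le8\cdot2^{-t}<2^{-k}.$$
Hence some polynomial hits every string. Hard-wire it, and let the predictor hash $z$ and output the corresponding logits. By Lemma A.2, this needs width $Cd_{\rm tot}$ and depth $\Lambda^C$. For every $x$, some evidence now has $\Phi_x\le C/m^2$. Apply (11).

(b) Write $L=L_{\rm pred}$. If $d_z\le s(K-1)$, use (6) and (P1). The constant in (P1) is admissible because $d_z$ is then bounded.

Otherwise $d_{\rm eff}=d+s(K-1)$. If $M_{\rm eff}\ge L^{2s(K-1)/d_{\rm eff}}$, part (a) suffices. If not, choose one representative $z\in\mathcal I$ for each rounded evidence. For each representative and each cell, store the Taylor polynomial of $h_*(\cdot,z)$ of degree $s-1$, with $O(\log n)$-bit coefficients. The resulting algorithm has $CM_{\rm eff}\rho^{-d}$ keys. Since $h_*$ is Lipschitz in $z$, its error on $\mathcal X\times\mathcal I$ is at most $C\rho^s+Ad_z/n$.

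By Lemma A.2, the smallest $\rho$ that fits in depth $L$ satisfies
$$\rho^d=\tilde O(M_{\rm eff}/L^2)=\tilde O(L^{-2d/d_{\rm eff}}).$$
Now apply (6). If even $\rho=1$ does not fit, then $L\le\Lambda^C$, and the claim follows from $\mathcal E_{\rm pred}\le B$. ∎

### B.3 Joint learning

**Proof of (3).** Let $P$ and $P_n$ denote population and empirical averages. Put $\bar B=B+2$ and $f=F_{\xi,\theta}-\ell_0$, so that $|f|\le B$. We have $\eta_y(x)e^{\ell_0(x,y)}\le1$. Jensen's inequality therefore gives
$$
Pe^{-f}\le\mathbb E\sum_zp_\theta(z|X)\sum_ye^{-\ell(h_\xi(X,z),y)}\le1+\tau.
$$
For $t\le B$ we have $e^{-t}-1+t\ge t^2/\bar B$. For $t\le0$ this follows from Taylor's theorem, and for $t\ge0$ from $e^{-t}\ge(2-t)/(2+t)$. Hence $Pf^2\le\bar B(Pf+\tau)$. With $\varphi(t)=2t-t^2/(2\bar B)$, this rearranges to
$$
Pf-2P_nf\le(P-P_n)\varphi(f)-\frac{(P+P_n)f^2}{2\bar B}+\tau.
$$
The map $\varphi/3$ is $1$-Lipschitz on $[-B,B]$ and vanishes at $0$. Thus $\tilde f=\varphi(f)/3$ satisfies $|\tilde f|\le|f|$, and the class of such functions has covering numbers at most $\mathcal N(\nu)$.

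Symmetrize with an independent copy of the sample. The quadratic term is unchanged when points are swapped between the two samples. By (P4),
$$
\mathbb E\sup_f(Pf-2P_nf)\le\tau+6\,\mathbb E\sup_f\frac1n\sum_i\Big(\sigma_i\tilde f(x_i,y_i)-\frac{\tilde f(x_i,y_i)^2}{6\bar B}\Big)\le\tau+C\mathfrak G_n.
$$
The trained pair satisfies $\mathbb EP_n\hat f\le\inf_fPf+1/n$. By (8), $Pf\le\Delta(\xi,\theta)\le Pf+\tau$. Since $\mathfrak G_n\ge1/n$, the first inequality in (3) follows. The second follows by taking $\xi=\xi^*$. With (5) and (6), this proves Theorem 3.3. ∎

**Proof of (4).** Let $\delta=1/(Cn\bar B)$ for a large absolute constant $C$. Let $T$ be $B+\log(MK/\delta)$ rounded up to a multiple of $\delta$. Consider the tests "this score difference exceeds $t$", for $t\in\delta\mathbb Z\cap[-T,0]$ and all retriever and predictor differences at the sample inputs. Each class faces at most $nM^2K^2(T/\delta+1)$ tests. By Sauer's lemma, the logarithm of the number of joint outcomes is $O(V\log(nMK\bar B))$.

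Two score vectors with the same outcomes have the same maximizers. After subtracting the maximum and clipping at $-T$, they differ by at most $\delta$ in each entry. By Lemma A.1(c), two pairs $(\xi,\theta)$ with the same outcomes have values of $F$ within $O(\bar B\delta)\le1/n$ on the sample. Take $\nu_0=\nu_1=1/n$. ∎

**Proof of (7) and Theorem 3.4.** A difference of retriever scores is computed by a network of twice the width. A predictor coordinate is selected from the one-hot encoding $e$ of $y$ by
$$h^y=\sum_k\big(h^k+\Gamma(2e_k-1)\big)_+-\Gamma,$$
where the weight $\Gamma$ exceeds $\sup\|h\|_\infty$ on the cube. So for $\mathrm{MLP}(W,L)$, (P3) gives $V=O(\bar W^2L^2\log(\bar WL))$. Here $\bar W=W+d_{\rm tot}$ for a retriever and $\bar W=W+d_{\rm tot}+K$ for a predictor.

Now (4), Theorem 3.3 with $\lambda\to\infty$, and (P1) give (7). For the classes of Theorem 3.4 we get $\mathfrak G_n=\tilde O(L_{\rm ret}^2/n)$. Insert this and Propositions B.1 and B.2 into (3). The two special cases follow by substitution. ∎

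### B.4 Proof of Theorem 3.5

Fix a dyadic $\rho\le1$ with $\varepsilon^2\le\rho^\beta$. We construct a lookup algorithm with $\tilde O(\rho^{-d})$ keys that reads only $x$ and outputs $u(x)$ satisfying
$$
\Phi_x(u(x))\le C\rho^\beta\qquad\text{for all }x\in\mathcal X. \tag{12}
$$
This implies the theorem. Choose the smallest admissible $\rho$ for which Lemma A.2 gives depth at most $L$. Lemma A.1(b) and (8) then give
$$\inf_{\xi,\theta}\Delta\le\tilde O(L^{-2\beta/d})+C\varepsilon^2+1/n,$$
and (3) and (4) finish the proof. If no such $\rho$ exists, then $\varepsilon>1$ or $L\le\Lambda^C$, and the zero predictor already satisfies this bound.

For large $n$, the loss of $h_*$ is never truncated. Hence
$$G_z(x):=\mathrm{gap}_{h_*}(x,z)=\Phi_x(h_*(x,z))+c(x),$$
where $c(x)$ does not depend on $z$. Put $p(x,z)=\mathrm{sm}(h_*(x,z))$, and let $z(x)$ minimize $G_z(x)$ over $\mathcal I$. For $x\in\mathcal X$, (10) and Pinsker's inequality give
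$$\Phi_x(h_*(x,z(x)))\le\varepsilon^2,\qquad\|p(x,z(x))-\eta(x)\|_\infty\le\varepsilon.$$

The first lemma compresses an arbitrary set of evidences, on one cell, into a short record.

**Lemma B.3 (pooling).** For each cell $Q$ and nonempty $Z\subseteq\mathcal I$ there is a record of $O(\log n)$ bits with the following property. Suppose $x\in\mathcal X\cap Q$, $z(x)\in Z$, and $\|p(x,z)-\eta(x)\|_\infty\le\omega$ for all $z\in Z$. From the record and $\tilde x$, one can compute in time $\Lambda^{O(1)}$ a vector $u$ with
$$
\Phi_x(u)\le C(\varepsilon^2+\zeta),\qquad\zeta=\rho^\kappa+\rho^{2s}+\rho^s\omega.
$$

*Proof.* Let $P_z$ and $T_z$ be the Taylor polynomials of $h_*(\cdot,z)$ and $G_z$ at the center of $Q$, of degrees $s-1$ and $\kappa-1$. Round their coefficients to $O(\log n)$ bits, so that
$$\|P_z(\tilde x)-h_*(x,z)\|_\infty\le C\rho^s,\qquad|T_z(\tilde x)-G_z(x)|\le C\rho^\kappa.$$
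The vectors $(1,\text{coefficients of }P_z)$, $z\in Z$, span a space of dimension $m\le C$. Choose among them a basis of maximal volume, indexed by $z_1,\dots,z_m$. By Cramer's rule, each $z\in Z$ has a representation
$$
P_z=\sum_ia_iP_{z_i},\qquad\sum_ia_i=1,\quad|a_i|\le1. \tag{13}
$$
The record consists of the polynomials $P_{z_i}$ and $T_{z_i}$.

Put $u_i=P_{z_i}(\tilde x)$ and $t_i=T_{z_i}(\tilde x)$. The first inequality of Lemma A.1(a) gives
$$
|t_i-\Phi_x(u_i)-c(x)|\le C\zeta. \tag{14}
$$
For $a_2,\dots,a_m\in[-1,1]$ and $a_1=1-\sum_{i\ge2}a_i$, consider the convex function
$$
\mathcal R(a)=\mathrm{lse}\Big(\sum_ia_iu_i\Big)+\sum_ia_i\big(t_i-\mathrm{lse}(u_i)\big).
$$
It can be evaluated without knowing $\eta(x)$. Since $\Phi_x-\mathrm{lse}$ is affine, (14) implies
$$\Big|\mathcal R(a)-\Phi_x\Big(\sum_ia_iu_i\Big)-c(x)\Big|\le C\zeta.$$
Using (P6), minimize $\mathcal R$ within $\rho^\kappa$, and output $u=\sum_ia_iu_i$ at the point found. By (13), $P_{z(x)}(\tilde x)$ is one of the competing vectors. Hence
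$$\Phi_x(u)\le\Phi_x(P_{z(x)}(\tilde x))+C\zeta\le2\varepsilon^2+C\rho^{2s}+C\zeta.\qquad∎$$

**Case $K\ge3$ and $\kappa\le s$.** Store one record per cell, with $Z=\mathcal I$. Lemma B.3 with $\omega=1$ gives (12).

**Case $K=2$.** Use the same records and put $\delta=\rho^{\beta/2}$, so that $\varepsilon,\rho^s,\rho^{\kappa/2}\le\delta$. In terms of the difference $v$ of the two logits,
$$\Phi_x=\log(1+e^v)-\eta_1(x)v-H(\eta(x)).$$
Let $v_i$ and $v^*$ be the logit differences of $u_i$ and $h_*(x,z(x))$. Let $D=\max_{i,j}|v_i-v_j|$. By (13), the logit difference of every $h_*(x,z)$, $z\in\mathcal I$, is within $C(D+\delta)$ of $v_1$. So (14) holds with $\omega=C(D+\delta)$, that is, with $\zeta\le C\delta(D+\delta)$.

If $D\le\delta$, then $|v_1-v^*|\le C\delta$, and we output $u_1$. Otherwise take $i,j$ attaining $D$ and compute
$$
\hat\eta=\frac{\log(1+e^{v_i})-\log(1+e^{v_j})-t_i+t_j}{v_i-v_j}.
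$$
By (14), $|\hat\eta-\eta_1(x)|\le C\zeta/D\le C\delta$. Clip $\hat\eta$ to $[p_0,1-p_0]$, where $0<p_0\le e^{-2A}/2$ is a fixed rational. This interval contains $p_1(x,z(x))$, so the logit $v$ of the clipped value is within $C\delta$ of $v^*$. Output $(v,0)$, carrying out the arithmetic to accuracy $\delta$. In both branches Lemma A.1(a) gives (12).

**Case $K\ge3$ and $\kappa\ge s+1$.** Here $\beta=s+1\ge2$, so $\kappa\ge2$ and $\varepsilon\le\rho$. We will reduce $\omega$ to $O(\rho)$ by successive refinement. The function $\eta$ need not be Lipschitz, but its graph is small enough to keep the table sparse.

**Lemma B.4.** If $\kappa\ge2$ and $\varepsilon\le\rho$, then $\{(x,\eta(x)):x\in\mathcal X\}$ is covered by $C\rho^{-d}$ sets of diameter at most $C\rho$.

*Proof.* Define the bounded map $w(x)=(Ad+1)x-\nabla G_{z(x)}(x)$, where the gradient is taken with the evidence held fixed. Let $x,x'\in\mathcal X$, $z=z(x)$ and $z'=z(x')$. Since $G_z(x')\ge G_{z'}(x')$, Taylor's theorem gives
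$$
\begin{aligned}
0\le G_{z'}(x)-G_z(x)&\le[G_{z'}(x)-G_{z'}(x')]+[G_z(x')-G_z(x)]\\
&\le\langle\nabla G_{z'}(x')-\nabla G_z(x),\,x-x'\rangle+Ad\,|x-x'|^2\\
&=\langle w(x)-w(x'),\,x-x'\rangle-|x-x'|^2.
\end{aligned}
$$
Partition the range of $w$ into $C\rho^{-d}$ sets of diameter at most $\rho$. Suppose $w(x)$ and $w(x')$ lie in the same set. The display gives $|x-x'|\le\rho$ and $G_{z'}(x)-G_z(x)\le\rho^2$. Hence $\Phi_x(h_*(x,z'))\le2\rho^2$. By Pinsker's inequality and the Lipschitz continuity of $p(\cdot,z')$, consecutive terms of
$$\eta(x),\quad p(x,z'),\quad p(x',z'),\quad\eta(x')$$
differ by at most $C\rho$. ∎

For a cell $Q$, an integer $t\ge0$ with $2^{-t}\ge\rho$, and $q\in2^{-t}\mathbb Z^K$, put
$$
Z(Q,t,q)=\{z(x'):x'\in\mathcal X\cap Q,\ \|\eta(x')-q\|_\infty\le2^{-t}\}.
$$
Whenever this set is nonempty, store its record from Lemma B.3 under the key $(Q,t,q)$. For fixed $t$, each set in Lemma B.4 accounts for at most $C$ keys. So there are $\tilde O(\rho^{-d})$ keys in total.

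On input $x\in\mathcal X\cap Q$, the algorithm maintains $q_t\in2^{-t}\mathbb Z^K$ with $\|q_t-\eta(x)\|_\infty\le2^{-t}$, starting from $q_0=0$. The set $Z(Q,t,q_t)$ contains $z(x)$. Each of its elements $z=z(x')$ satisfies
$$\|p(x,z)-\eta(x)\|_\infty\le C\rho+\varepsilon+2\cdot2^{-t}\le C2^{-t}.$$
Since $\varepsilon^2,\rho^\kappa,\rho^{2s}\le\rho^{s+1}\le\rho^s2^{-t}$, Lemma B.3 returns a vector $u^{(t)}$ with
$$\Phi_x(u^{(t)})\le C_1\rho^s2^{-t},$$
where $C_1\ge1$ does not depend on $t$.

If $2^{-t}<32C_1\rho$, output $u^{(t)}$, which satisfies (12). Otherwise Pinsker's inequality and $s\ge1$ give
$$\|\mathrm{sm}(u^{(t)})-\eta(x)\|_\infty\le\sqrt{C_1\rho\,2^{-t}/2}\le2^{-t}/8.$$
Compute this softmax within $2^{-t}/8$ and round it to the nearest $q_{t+1}\in2^{-t-1}\mathbb Z^K$. Then $\|q_{t+1}-\eta(x)\|_\infty\le2^{-t-1}$ and $2^{-t-1}\ge\rho$, so the invariant persists. The algorithm stops after $O(\log n)$ rounds. This proves (12) and Theorem 3.5. ∎

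## Appendix C. Derivations of the lower bounds

### C.1 A common family

For a probability vector $q=(q_0,q_3,\dots,q_K)$, define
$$\pi(q,t)=\big(q_0(1+t)/2,\ q_0(1-t)/2,\ q_3,\dots,q_K\big).$$
Let $\bar q=(2/K,1/K,\dots,1/K)$.

**Lemma C.1.** Let $X$ be uniform on $\mathcal X=\{x_1,\dots,x_N\}$. For $\sigma\in\{\pm1\}^N$, let $\eta_\sigma(x_j)=\pi(q(x_j),\delta\sigma_j)$, where $q_0(x_j)\ge1/K$. If $\delta\le1/2$ and $8n\delta^2\le N$, then every procedure has $\mathbb E\Delta\ge\delta^2/(8K^2)-1/n$ for some $\sigma$.

*Proof.* Average the vectors from Lemma A.1(b) over the returned retriever, and call the result $\hat q(x)$. By (8), convexity and Pinsker's inequality,
$$\Delta\ge\frac2N\sum_j\big(\hat q_1(x_j)-\eta_{\sigma,1}(x_j)\big)^2-\frac1n.$$
Two sign vectors that differ in one coordinate give sample laws with KL divergence at most $(n/N)\,\delta\log\frac{1+\delta}{1-\delta}\le4n\delta^2/N\le1/2$. Their total variation distance is therefore at most $1/2$. Under the uniform prior, any estimate of $\sigma_j$ errs with probability at least $1/4$. Estimate $\sigma_j$ by the candidate value of $\eta_1(x_j)$ nearer to $\hat q_1(x_j)$. An error makes the $j$-th squared difference at least $\delta^2/(4K^2)$. ∎

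Divide $[0,1]^d$ into $N=\rho^{-d}$ cubes of side $\rho$, with centers $x_j$. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in $[-1/4,1/4]^d$, with $\psi(0)=1$. Put
$$\psi_j(x)=\psi((x-x_j)/\rho),\qquad\phi_\sigma=\sum_j\sigma_j\psi_j,\qquad\eta_\sigma(x)=\pi(q(x),\delta\phi_\sigma(x)).$$
For an exponent $m$, choose
$$
\rho=1/\lceil n^{1/(m+d)}\rceil,\qquad\delta^2=a\rho^m, \tag{15}
$$
where $a\le1/8$ is a small constant. Lemma C.1 then gives the lower bound $c\,n^{-m/(m+d)}$. It remains to check the assumptions for each family. Lower bounds from different families can be added at the cost of a constant factor, and the terms $1/n$ are absorbed for large $n$.

### C.2 Parts 1 and 2 of Theorem 3.6

In this subsection $q\equiv\bar q$.

**The term $n^{-\kappa/(\kappa+d)}$.** Take $m=\kappa$ in (15). Let $z_+,z_-\in\mathcal I$ differ by at least $1$ in some coordinate. Let $h(z)$ be the affine function of that coordinate with $h(z_\pm)=\log(K\pi(\bar q,\pm\delta))$. Its values and slopes are $O(\delta)$. So $h_*=h$ satisfies Assumption 3.2 with zero error. Moreover,
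$$
g_h(x,z)-\log K=\Big[\mathrm{lse}(h(z))-\log K-\frac1K\sum_yh^y(z)\Big]-\frac\delta K\,\phi_\sigma(x)\big(h^1(z)-h^2(z)\big).
$$
The $\|\cdot\|_{(\kappa)}$ norm of this function is at most $C(\delta+\delta^2\rho^{-\kappa})$, which is at most $A$ for small $a$. Thus Assumption 3.1 holds for $h$.

The affine map $h$ belongs to $\Xi$, and it is a valid choice of $h_{\xi^*}$. Indeed, $\min_zg_h(x_j,z)\le H(\eta_\sigma(x_j))$, and no logits do better. If no label is truncated, this is Gibbs' inequality. Otherwise the risk is at least $B/(2K)$, which exceeds $\log K$ for large $n$. So this family serves both parts.

**The term $\min\{1,L^2/n\}$.** Let $N=\lfloor cL^2\rfloor$, $x_j=(j/N,0,\dots,0)$ and $\delta^2=a\min\{1,N/n\}$. By (P2), for each $\sigma$ some network in $\Xi$ ignores $z$ and outputs $\log(K\pi(\bar q,\delta\sigma_j))$ at every $x_j$. Define $\eta_\sigma$ on the cube as its softmax. By the preceding argument this network is a valid $h_{\xi^*}$, and its gap is zero. The affine $h$ above, built with the present $\delta$, verifies Assumption 3.2. Apply Lemma C.1.

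**The term $n^{-2s/(2s+d)}$.** Take $m=2s$ in (15) and $h_*(x,z)=\log(K\eta_\sigma(x))$. Then $\|h_*^y\|_{(s)}\le C\delta\rho^{-s}\le A$ for small $a$. The gap and the retrieval error are both zero.

**The term $\min\{1,\varepsilon^2\}$.** Take $h_*=0$, $\delta=\min\{1/2,c_{\mathcal I}M^{-\gamma}\}$ and any grid with $N\ge8n$. The gap is zero and Assumption 3.2 holds. Apply Lemma C.1. ∎

### C.3 Part 3 of Theorem 3.6

We use the extra labels to cancel the rough part of the gap exactly.

Since $K-2\ge d$, there is an injective linear map $E$ from $\mathbb R^d$ to the vectors in $\mathbb R^{K-1}$ with zero sum. Put $q(x)=\bar q+Ex$. Scale $E$ so that, for $|x|\le4\sqrt d$ and every $k$,
$$q_k(x)\ge\bar q_k/2,\qquad|\log(q_k(x)/\bar q_k)|\le A/2.$$
The map $E$ is fixed before $a$ is chosen. Take $m=s+1$ in (15).

For large $n$ we have $N\le n\le M$. Assign a distinct evidence $z_j$ to each center $x_j$, and let all other evidences behave like $z_1$. Define
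$$
h_*(x,z_j)=\log\big(K\pi(q(w_j(x)),\delta\sigma_j)\big),
$$
where $w_j(x)$ is a point on the segment from $x$ to $x_j$, chosen below. Since $w_j(x_j)=x_j$, the retrieval error on $\mathcal X$ is zero.

Write $\mathrm{CE}(q,q')=-\sum_kq_k\log q'_k$ and $\mu=\frac\delta2\log\frac{1+\delta}{1-\delta}\le2\delta^2$. Direct calculation gives
$$
\begin{aligned}
g_{h_*}(x,z_j)&=\mathrm{CE}(q(x),q(w_j(x)))+q_0(x)\big[\log2-\tfrac12\log(1-\delta^2)-\mu\sigma_j\phi_\sigma(x)\big]\\
&=\mathrm{CE}(q(x),q(w_j(x)))+e_j(x)+b_0(x),
\end{aligned}
$$
where $b_0$ does not depend on $j$ and
$$e_j(x)=\mu\,q_0(x)\sum_i(1-\sigma_i\sigma_j)\psi_i(x)\ge0.$$
The function $e_j$ vanishes for $|x-x_j|<3\rho/4$. Its derivatives of order $k$ are $O(\delta^2\rho^{-k})$.

We choose $w_j$ so that
$$
\mathrm{CE}(q(x),q(w_j(x)))=\mathrm{CE}(q(x),q(x_j))-e_j(x). \tag{16}
$$
With the baseline $b_0(x)+\mathrm{CE}(q(x),\bar q)$, the gap is then $-\sum_kq_k(x)\log(q_k(x_j)/\bar q_k)$. This function is affine in $x$ and bounded by $A/2$ on the cube. So Assumption 3.1 holds slicewise for every $\kappa$.

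It remains to solve (16) with a sufficiently smooth $w_j$. For $|x-x_j|\le\rho/2$, take $w_j(x)=x_j$. Elsewhere put $D=|x_j-x|$ and $v=(x_j-x)/D$. The entries of $Ev$ sum to zero, so Taylor's formula gives
$$
\mathrm{KL}\big(q(x)\,\|\,q(x+tDv)\big)=D^2\Psi(t),\qquad
\Psi(t)=\int_0^t(t-t')\sum_k\frac{q_k(x)(Ev)_k^2}{q_k(x+t'Dv)^2}\,dt'.
$$
As a function of $(t,x,D,v)$, $\Psi$ is smooth near the compact set
$$t\in[\tfrac12,1],\qquad x\in[-1,1]^d,\qquad D\in[0,2\sqrt d],\qquad|v|=1.$$
On this set $\partial_t\Psi\ge c>0$, because $E$ is injective. By the implicit function theorem and compactness, there is a constant $u_0>0$ such that, for $0\le u\le u_0$, the equation $\Psi(t)=\Psi(1)-u$ has a unique solution in $[\frac12,1]$. It has the form
$$t=1-u\,T(u,x,D,v),$$
where $T$ is smooth with bounded derivatives.

Take $u=e_j(x)/D^2$. It is at most $Ca\rho^{s-1}$, and hence at most $u_0$ for small $a$. Then (16) is solved by
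$$
w_j(x)=x+tDv=x_j-\frac{e_j(x)}D\,T(u,x,D,v)\,v.
$$
This equals $x_j$ for $D<3\rho/4$, so the two definitions join smoothly.

For $D\ge\rho/2$, the order-$k$ derivatives in $x$ of $u$, $D$, $v$ and $\rho/D$ are $O(\rho^{-k})$. By the chain and product rules, those of $w_j-x_j$ are $O(\delta^2\rho^{-1-k})$, which is $O(a)$ for $k\le s$. Consequently
$$\|h_*^y(\cdot,z_j)\|_{(s)}\le A/2+C\sqrt a\le A$$
for small $a$. Both assumptions hold slicewise, and Lemma C.1 gives the lower bound $c\,n^{-(s+1)/(s+1+d)}$. ∎
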